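\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Markov property of a process with stochastic drift\\ and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a scalar linear stochastic differential equation on a finite interval, with a stochastic drift independent of the noise, has a Markov solution. For drifts with square integrable paths, this happens exactly when, after an explicit rescaling and change of measure, the drift has independent increments backwards in time. For integrable paths the same criterion holds away from the origin, once a deterministic function is subtracted. We then consider time-homogeneous diffusions on the line with locally bounded coefficients and positive diffusion coefficient. We show that such a diffusion has a non-deterministic Gaussian process as an independent summand if and only if its noise is additive and its drift satisfies the Bene\v{s} condition of filtering theory. For constant damping, this identifies all such diffusions that solve the linear equation in law. We conclude with examples and a neuronal model.
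\end{abstract}

\section{Introduction}\label{S1}
Linear stochastic differential equations with random forcing describe systems that receive a signal together with background noise. We study the equation
\begin{equation}\label{sde}
dX(t)=[a(t)X(t)+z(t)]dt+\sigma dW(t),\qquad X(0)=x_0,\quad t\in[0,T],
\end{equation}
where the process $z$ is independent of the Brownian motion $W$. In filtering theory $z$ is a hidden signal. In neuronal modeling it is the synaptic input and $X$ is the membrane potential.

Ascione, D'Onofrio, Kostal and Pirozzi \cite{ADKP} point out that $X$ may fail to be Gaussian and may fail to be Markov. They therefore replace it by an optimal process of Ornstein--Uhlenbeck type, to which first passage methods apply. By Cram\'er's theorem, $X$ is Gaussian exactly when the integral of $z$ is. Here we address the other half of their observation: \emph{for which drifts $z$ is $X$ Markov in its own filtration, and which diffusions arise in this way?}

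One family of examples is classical. If $a=0$ and $z$ is a random constant, then $X$ is a Doob transform of Brownian motion, hence Markov (see \cite{Bau,HHM,RP}). Benjamini and Lee \cite{BL} characterized the time-homogeneous members of this family by their bridges, and Fitzsimmons \cite{Fit} extended their theorem to general pairs of Markov processes with equal bridges. In those results the bridges are prescribed, whereas here they are unknown. Rogers and Pitman \cite{RP} and Kurtz \cite{Kur} give sufficient conditions for a function of a Markov process to be Markov, and Spreij \cite{Spr} treats the analogue of our first question for finite hidden Markov chains. As far as we know, no classification is available for Equation \eqref{sde}.

We give one, assuming neither moments nor the Markov property of $z$. Let $A(t)=\int_0^ta(s)ds$. If $z$ has square integrable paths, we weight its law by $\exp(-\frac{1}{2\sigma^2}\int_0^Tz^2dt)$. Then $X$ is Markov if and only if, under the new law, $e^Az$ is a deterministic function plus a backward sum of independent Gaussian increments and independent jumps at fixed times. The case of integrable paths reduces to this one, because the Markov property forces the random part of $z$ to be square integrable away from the origin.

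The second question leads to the condition
\[
\sigma^2b'(x)+b(x)^2=\omega^2(x-x_*)^2+c
\]
on the drift $b$ of a diffusion. Bene\v{s} \cite{Ben} introduced it to obtain finite-dimensional nonlinear filters. It is well known that these diffusions are Doob transforms of Gaussian ones, and this yields a Gaussian summand. We prove the converse among time-homogeneous diffusions with locally bounded coefficients and positive diffusion coefficient: no other diffusion has a non-deterministic Gaussian summand, even one of rank one. When $a\equiv-\theta\le0$, the diffusions of this class that solve \eqref{sde} in law are the Bene\v{s} diffusions with noise $\sigma$ and $0\le\omega\le\theta$.

The paper is organized in this way:
\begin{itemize}
\item Section \ref{S2} fixes the setting and treats finitely many observation times;
\item Section \ref{S3} contains the main theorems and their proofs;
\item Section \ref{S4} applies them to several families of drifts, including those of \cite{ADKP};
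\item Section \ref{S5} concerns the neuronal model;
\item Section \ref{S6} collects some final remarks.
\end{itemize}

\section{The linear equation and backward additive drifts}\label{S2}
\subsection{The linear equation}\label{S21}
Fix $T<\infty$, $a\in L^1(0,T)$, $\sigma>0$ and $x_0\in\R$. A \emph{drift} is a jointly measurable process $z$, independent of $W$, whose paths are a.s.\ in $L^1(0,T)$. As in \cite{ADKP}, the solution of \eqref{sde} is $X=Y+Z$ with
\[
Y(t)=e^{A(t)}\Big(x_0+\sigma\int_0^te^{-A(s)}dW(s)\Big),\qquad Z(t)=e^{A(t)}\int_0^te^{-A(s)}z(s)ds.
\]
Gaussian characteristic functions have no zeros, so the law of $X$ determines the law of $z$ in $L^1(0,T)$. We call $X$ \emph{Markov} if, for every $t$, the restrictions of $X$ to $[0,t]$ and $[t,T]$ are conditionally independent given $X(t)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the pairing of $L^2$.

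Put $\rho(t)=\sigma^2\int_0^te^{-2A(s)}ds$ and
\[
\widetilde X(\rho(t))=e^{-A(t)}X(t)-x_0,\qquad \widetilde z(\rho(t))=\sigma^{-2}e^{A(t)}z(t).
\]
Then $\widetilde X$ is a standard Brownian motion plus the integral of $\widetilde z$, and $\|\widetilde z\|^2=\sigma^{-2}\|z\|^2$. Moreover, $\widetilde X$ is Markov if and only if $X$ is. Thus, when studying the Markov property, we may use the \emph{normal form}
\begin{equation}\label{normal}
X(t)=W(t)+Z(t),\qquad Z(t)=\int_0^tz(s)ds.
\end{equation}

\subsection{Backward additive processes}\label{S22}
We call $t\in(0,T)$ \emph{regular} if it is a.s.\ a Lebesgue point of $z$, or equivalently of $e^Az$. By Fubini's theorem almost every time is regular.

\begin{defn}
A process $\zeta$ with paths in $L^1(0,T)$ is \emph{backward additive} if, for every $t\in(0,T)$, the random elements
\[
\zeta_t^-=\zeta|_{(0,t)}-\frac1t\int_0^t\zeta(s)ds\in L^1(0,t),\qquad \zeta_t^+=\zeta|_{(t,T)}\in L^1(t,T)
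\]
are independent.
\end{defn}

The element $\zeta^-_t$ records $\zeta|_{(0,t)}$ modulo constants, so the definition is invariant under the time change $\rho$. At a regular time $t$, one-sided averages show that $\zeta(t)$ is a.s.\ a function of $\zeta_t^+$, while $\zeta(t)-\frac1t\int_0^t\zeta$ is a.s.\ a function of $\zeta_t^-$. Hence, if $\zeta$ is backward additive and $t_1<\dots<t_n$ are regular, then
\begin{equation}\label{incr}
\zeta(t_1)-\zeta(t_2),\ \dots,\ \zeta(t_{n-1})-\zeta(t_n),\ \zeta(t_n)\quad\text{are independent.}
\end{equation}

\subsection{The finite-dimensional problem}\label{S23}
Consider the normal form and times $\pi=\{0=t_0<t_1<\dots<t_n\le T\}$. Let $z_\pi$ be the step function on $(0,t_n)$ obtained by averaging $z$ over each $(t_{i-1},t_i)$. We identify $x\in\R^n$ with the piecewise linear function such that $x(0)=0$ and $x(t_i)=x_i$. The law of $(X(t_i))_{1\le i\le n}$ has, with respect to that of $(W(t_i))_{1\le i\le n}$, the density
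\begin{equation}\label{Dpi}
D_\pi(x)=\E\big[e^{\langle z,x'\rangle-\|z_\pi\|^2/2}\big]=e^{\|x'\|^2/2}\,\E\big[e^{-\|z_\pi-x'\|^2/2}\big].
\end{equation}
It is positive, and by bounded convergence it is jointly continuous in $x$ and in the times. Let $\Q_\pi$ be the probability measure proportional to $e^{-\|z_\pi\|^2/2}\,\bP$.

\begin{lem}\label{finite}
Let $X$ be Markov and $t\in\pi$. If $x\in\R^n$ vanishes on $[t,t_n]$ and $y\in\R^n$ vanishes on $[0,t]$, then $\langle z,x'\rangle$ and $\langle z,y'\rangle$ are independent under $\Q_\pi$.
\end{lem}
\begin{proof}
The finite-dimensional densities of $X$ and $W$ are positive and continuous. By the Markov property, on the hyperplane where the value at $t$ is zero each of them is a function of the earlier coordinates times a function of the later ones. Therefore
\[
D_\pi(\lambda_1x+\lambda_2y)D_\pi(0)=D_\pi(\lambda_1x)D_\pi(\lambda_2y),\qquad\lambda_1,\lambda_2\in\R.
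\]
Since $D_\pi(x)/D_\pi(0)=\E_{\Q_\pi}[e^{\langle z,x'\rangle}]$, the joint Laplace transform factorizes.
\end{proof}

We shall pass to the limit in this lemma. Independence is preserved when the measures converge in total variation and the variables converge almost surely, as one sees from characteristic functions.

\section{Necessary and sufficient conditions for the Markov property}\label{S3}
\subsection{The main results}\label{S31}

\begin{thm}\label{T1}
Let $z$ be a drift with paths a.s.\ in $L^2(0,T)$, and let $\Q$ be the probability measure proportional to $\exp(-\|z\|^2/2\sigma^2)\,\bP$. The following are equivalent.
\begin{itemize}
\item[(i)] The solution $X$ of \eqref{sde} is Markov.
\item[(ii)] The process $e^Az$ is backward additive under $\Q$.
\item[(iii)] For almost every $t$, almost surely,
\begin{equation}\label{repr}
e^{A(t)}z(t)=m(t)+G(t)+\sum_{k:\,t_k>t}\xi_k.
\end{equation}
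Here $m$ is deterministic and the $t_k\in(0,T]$ are at most countably many distinct deterministic times. Under $\Q$, the elements $G,\xi_1,\xi_2,\dots$ are independent and centered, $G$ is a continuous Gaussian process on $(0,T]$ with independent increments and $G(T)=0$, and $\sum_{t_k>t}\E_\Q[\xi_k^2]<\infty$ for all $t>0$.
\end{itemize}
\end{thm}

The change of measure can be undone. Hence the Markov solutions with square integrable drift are parametrized by the laws $\Q$ of the form \eqref{repr} such that $\E_\Q[\exp(\|z\|^2/2\sigma^2)]<\infty$.

To treat all drifts, we modify them near the origin. For $w\in L^1(0,T)$ and $\varepsilon\in(0,T)$, let $w^\varepsilon=w$ on $(\varepsilon,T)$ and
\[
w^\varepsilon(t)=e^{-A(t)}\,\frac{\int_0^\varepsilon e^{-A(s)}w(s)ds}{\int_0^\varepsilon e^{-2A(s)}ds},\qquad t\le\varepsilon.
\]
In normal form, this replaces $w$ on $(0,\varepsilon]$ by its average.

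\begin{thm}\label{T2}
Let $z$ be any drift. Then $X$ is Markov if and only if there is a deterministic $f\in L^1(0,T)$ such that, for every $\varepsilon\in(0,T)$, the drift $(z-f)^\varepsilon$ has paths a.s.\ in $L^2(0,T)$ and satisfies condition (ii) of Theorem \ref{T1}.
\end{thm}

Subsection \ref{S44} shows that the modification near the origin cannot be omitted.

We turn to the second question. By a \emph{diffusion} we mean a real-valued weak solution, on the whole of $[0,T]$, of
\begin{equation}\label{diff}
d\Xi(t)=b(\Xi(t))dt+\varsigma(\Xi(t))dW(t),\qquad\Xi(0)=x_0,
\end{equation}
where $b,\varsigma:\R\to\R$ are Borel and locally bounded, and $\varsigma>0$. By the occupation times formula, $\Xi$ spends no time in Lebesgue null sets. The coefficients may therefore be changed on such sets.

We call $\Xi$ a \emph{Bene\v{s} diffusion with noise $\sigma>0$ and rate $\omega\ge0$} if, after such a change, $\varsigma\equiv\sigma$, $b\in C^1(\R)$ and, for some $x_*,c\in\R$,
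\begin{equation}\label{benes}
\sigma^2b'(x)+b(x)^2=\omega^2(x-x_*)^2+c,\qquad x\in\R.
\end{equation}
We say that $\Xi$ has a \emph{Gaussian summand} if it has the law of a sum of two independent continuous processes, one of which is Gaussian and not deterministic. The other may be deterministic.

\begin{thm}\label{T3}
A diffusion has a Gaussian summand if and only if it is a Bene\v{s} diffusion.
\end{thm}

\begin{thm}\label{T4}
Let $a\equiv-\theta$ with $\theta\ge0$. A diffusion has the law of the solution of \eqref{sde}, for some drift $z$, if and only if it is a Bene\v{s} diffusion with noise $\sigma$ and rate $\omega\le\theta$.
\end{thm}

The proofs proceed as follows:
\begin{itemize}
\item In Subsections \ref{S32} and \ref{S33} we prove Theorem \ref{T1};
\item In Subsection \ref{S34} we derive square integrability from the Markov property and obtain Theorem \ref{T2};
\item In Subsection \ref{S35} we prove necessity in Theorems \ref{T3} and \ref{T4}, by studying the zeros of certain Laplace transforms;
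\item In Subsection \ref{S36} we prove sufficiency in both, by writing down the drift.
\end{itemize}
In Subsections \ref{S32}--\ref{S34} we use the normal form \eqref{normal}.

\subsection{Independence of the increments}\label{S32}
\begin{lem}
Conditions (i) and (ii) of Theorem \ref{T1} are equivalent.
\end{lem}
\begin{proof}
Assume (i) and fix $t\in(0,T)$. Let $u_1$ be a step function supported in $[0,t]$ with zero integral, and let $u_2$ be a step function supported in $[t,T]$. Take partitions $\pi_n$ of $[0,T]$ with vanishing mesh that contain $t$ and the breakpoints of $u_1,u_2$. By Lemma \ref{finite}, $\langle z,u_1\rangle$ and $\langle z,u_2\rangle$ are independent under $\Q_{\pi_n}$. Since $\|z_{\pi_n}\|\to\|z\|$ a.s., we have $\Q_{\pi_n}\to\Q$ in total variation, so they are independent under $\Q$. As $u_1$ and $u_2$ range over vector spaces, the two families of variables are independent. They generate the $\sigma$-fields of $z_t^-$ and $z_t^+$, which proves (ii).

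Assume (ii). By the Cameron--Martin formula, the density of $X$ with respect to Wiener measure is proportional to $\E_\Q[\exp(\int_0^Tz\,dW)]$. Here the expectation acts on $z$ only, and we use jointly measurable versions of the Wiener integrals. For regular $t$ write
\[
\int_0^Tz\,dW=\int_0^t(z(s)-z(t))dW(s)+\Big[z(t)W(t)+\int_t^Tz\,dW\Big].
\]
The first term is a function of $z_t^-$ and $W|_{[0,t]}$, and the second is a function of $z_t^+$ and $W|_{[t,T]}$. By (ii), the density is a function of $W|_{[0,t]}$ times a function of $W|_{[t,T]}$. Given $W(t)$, Wiener measure is a product measure, and a density of this form preserves the product structure. Thus the Markov property holds at $t$.

The Markov property at $t$ is a family of identities between finite-dimensional densities. These densities are continuous in the times by \eqref{Dpi}, and regular times are dense. Hence (i) follows.
\end{proof}

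\subsection{Absence of a Poisson part}\label{S33}
Call a variable $\eta$ \emph{sub-Gaussian} if $\E[e^{\delta\eta^2}]<\infty$ for some $\delta>0$. In that case $\log\E[e^{\lambda\eta}]=O(\lambda^2)$ as $|\lambda|\to\infty$. By Fubini's theorem, an independent summand of a sub-Gaussian variable is sub-Gaussian.

\begin{lem}
Conditions (ii) and (iii) of Theorem \ref{T1} are equivalent.
\end{lem}
\begin{proof}
We work under $\Q$. If (iii) holds, $z_t^-$ depends only on the increments of $G$ on $(0,t]$ and on the $\xi_k$ with $t_k\le t$. The element $z_t^+$ depends only on the remaining increments and the remaining $\xi_k$. This gives (ii).

Assume (ii). The definition of $\Q$ gives $\E_\Q[e^{\|z\|^2/2}]<\infty$. Since $Z(t)^2\le t\|z\|^2$, the variable $Z(t)/t$ is sub-Gaussian. For regular $t$ it has $z(t)$ as an independent summand, so $z(t)$ is sub-Gaussian too.

Put $m(t)=\E_\Q[z(t)]$ and $M(t)=z(t)-m(t)$ for regular $t$, and $M(t)=0$ for $t>T$. By \eqref{incr}, $M$ has independent centered increments and its variance is non-increasing. Hence the limits $M(t\pm)$, taken within the set where $M$ is defined, exist in $L^2(\Q)$ for all $t\in(0,T]$. Let $t_k\in(0,T]$ be the times at which the variance jumps, and set
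\[
\xi_k=M(t_k-)-M(t_k+),\qquad G(t)=M(t+)-\sum_{t_k>t}\xi_k.
\]
This is L\'evy's removal of the fixed discontinuities \cite[Chapter VIII]{Doob}. Each $\xi_k$ is a limit of increments over shrinking intervals, and independence passes to $L^2$ limits. Therefore $G,\xi_1,\xi_2,\dots$ are independent and the series converges in $L^2(\Q)$. The process $G$ has independent increments and continuous variance, and $G(T)=0$. Equation \eqref{repr} holds at every regular time other than the $t_k$.

It remains to see that $G$ is Gaussian. Being continuous in probability with independent increments, it has infinitely divisible marginals \cite[Theorem 9.1]{Sato}. Moreover, $G(t)$ is an independent summand of $z(s)$ for regular $s<t$, so it is sub-Gaussian. If $\Pi$ is its L\'evy measure, then by \cite[Theorem 25.17]{Sato}
\[
\int_\R(e^{\lambda u}-1-\lambda u)\,\Pi(du)\le\log\E_\Q[e^{\lambda G(t)}]=O(\lambda^2).
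\]
If $\Pi\ne0$, the left side grows exponentially in at least one direction. Hence $\Pi=0$. Thus $G$ is a deterministically time-changed Brownian motion, and we take its continuous version.
\end{proof}

This completes the proof of Theorem \ref{T1}.

\subsection{Gain of integrability}\label{S34}
\begin{lem}\label{gain}
Let $z$ be any drift. If $X$ is Markov, there is $f\in L^1(0,T)$ such that, almost surely, $z-f\in L^2(\varepsilon,T)$ for every $\varepsilon>0$.
\end{lem}
\begin{proof}
Let $t$ be regular and $\pi=\{0<s<t<r\}$. Lemma \ref{finite}, with $x=(1,0,0)$ and $y=(0,0,1)$, shows that
\[
\frac{Z(s)}s-\frac{Z(t)-Z(s)}{t-s}\qquad\text{and}\qquad\frac{Z(r)-Z(t)}{r-t}
\]
are independent under $\Q_\pi$. Let $s\uparrow t$ and $r\downarrow t$. Since $Z$ is a.s.\ differentiable at $t$, we have $\|z_\pi\|^2\to Z(t)^2/t$ a.s. Hence $Z(t)/t-z(t)$ and $z(t)$ are independent under the probability $\Q_t$ proportional to $e^{-Z(t)^2/2t}\,\bP$.

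Their sum $Z(t)/t$ has finite variance under $\Q_t$. Therefore so does each of them, and
\[
\Var_{\Q_t}z(t)\le t^{-2}\Var_{\Q_t}Z(t).
\]
Let $(\bar z,\bar Z)$ be an independent copy of $(z,Z)$ and put $K(t)=(Z(t)^2+\bar Z(t)^2)/2t$. In terms of the two copies, the last inequality reads
\[
\E\big[(z(t)-\bar z(t))^2e^{-K(t)}\big]\le\frac1{t^2}\E\big[(Z(t)-\bar Z(t))^2e^{-K(t)}\big]\le\frac4t\E\big[K(t)e^{-K(t)}\big]\le\frac4{et}.
\]
We integrate over $(\varepsilon,T)$, where the paths of $K$ are bounded. It follows that a.s.\ $z-\bar z\in L^2(\varepsilon,T)$ for all $\varepsilon>0$. By Fubini's theorem, almost every path of $\bar z$ can be taken as $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $X^\varepsilon$ be the solution with drift $z^\varepsilon$. It equals $X$ on $[\varepsilon,T]$, while for $t\le\varepsilon$
\[
X^\varepsilon(t)=\frac t\varepsilon X(\varepsilon)+\Big[W(t)-\frac t\varepsilon W(\varepsilon)\Big].
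\]
The bracket is a Brownian bridge independent of $X|_{[\varepsilon,T]}$. Hence $X^\varepsilon$ is Markov if and only if $X|_{[\varepsilon,T]}$ is. Since $X(0)$ is constant, $X$ is Markov if and only if every $X^\varepsilon$ is.

Subtracting a deterministic function from the drift does not affect the Markov property. The statement now follows from Lemma \ref{gain} and from Theorem \ref{T1} applied to $(z-f)^\varepsilon$.
\end{proof}

\subsection{Diffusions with a Gaussian summand}\label{S35}
Let $\Xi$ be a diffusion with law $\mu$ and with a Gaussian summand $\Gamma$. Choose $t_0$ with $\Var\Gamma(t_0)>0$, let $N$ be the standardization of $\Gamma(t_0)$, and put $h(t)=\Cov(\Gamma(t),N)$. Then $h$ is continuous, $h\not\equiv0$, and $\Gamma-Nh$ is independent of $N$. So we may realize $\mu$ as the law of
\begin{equation}\label{rankone}
\Xi=Nh+R,
\end{equation}
where $N$ is standard normal and $R$ is an independent continuous process. In particular, the law of $\Xi+\lambda h$ is equivalent to $\mu$ for every real $\lambda$. We fix an interval $[t_1,t_2]\subset(0,T)$, with $t_1<t_2$, on which $h$ has no zero.

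\begin{lem}\label{smooth}
After a change on a null set, $\varsigma$ is constant and $b\in C^\infty(\R)$.
\end{lem}
\begin{proof}
Consider sums of products of increments along the dyadic partitions of $[0,t]$. The sum $\sum\Delta h\,\Delta\Xi$ is the stochastic integral of a step function that tends to zero uniformly, so it tends to zero in probability. By equivalence of the laws, so does $\sum\Delta h\,\Delta(\Xi+h)$. Hence $\sum(\Delta h)^2\to0$, and $\Xi+\lambda h$ has the same quadratic variation as $\Xi$.

By equivalence again, the quadratic variation of $\Xi+\lambda h$ is $\int_0^t\varsigma^2(\Xi+\lambda h)ds$. So for every $\lambda$
\[
\varsigma(\Xi(t)+\lambda h(t))=\varsigma(\Xi(t))\qquad dt\otimes d\bP\text{-a.e.}
\]
By Fubini's theorem, for some path and some $t\in[t_1,t_2]$ this holds for almost all $\lambda$. Thus $\varsigma$ is a.e.\ equal to a constant $\sigma>0$.

By \eqref{rankone}, for $t\in[t_1,t_2]$ the variable $\Xi(t)$ has a positive smooth density $p_t$, and each of its derivatives is bounded uniformly in $t$. Hence $q=\int_{t_1}^{t_2}p_t\,dt$ is positive and smooth. It\^o's formula gives
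\[
(bq)'=\tfrac12\sigma^2q''-p_{t_2}+p_{t_1}
\]
in the sense of distributions. Therefore $bq$, and with it $b$, is a.e.\ equal to a smooth function.
\end{proof}

Dividing $\Xi$ by $\sigma$ preserves the form of \eqref{benes} and the rate, so we take $\sigma=1$. Let $\gamma$ be the law of $x_0+W$. Since $\int_0^Tb(x(t))^2dt<\infty$ for every continuous path $x$, the measures $\mu$ and $\gamma$ are equivalent, with the Girsanov density \cite[Theorem 7.7]{LS}. By It\^o's formula this density is
\begin{equation}\label{D}
D(x)=\exp\Big(\int_{x_0}^{x(T)}b(u)du-\int_0^TV(x(t))dt\Big),\qquad V=\tfrac12(b'+b^2).
\end{equation}
It is continuous in the uniform norm. Since $\gamma$ is equivalent to its translate by $h$, the Cameron--Martin theorem shows that $h$ is absolutely continuous, with $h(0)=0$ and $h'\in L^2$. Define
\[
\Psi_x(\lambda)=e^{(1-\|h'\|^2)\lambda^2/2}D(x+\lambda h),\qquad\lambda\in\R.
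\]

Let $\cL$ be the set of functions $\lambda\mapsto\int e^{\lambda u}\nu(du)$ that are finite on $\R$, where $\nu$ is a non-zero positive measure. Each of them extends to an entire function. A finite and positive pointwise limit on $\R$ of members of $\cL$ belongs to $\cL$, because bounded exponential moments give tightness and uniform integrability.

\begin{lem}\label{laplace}
For every continuous $x$ with $x(0)=x_0$ we have $\Psi_x\in\cL$. For $x$ in a set $\cE$ with $\gamma(\cE)=1$, the entire function $\Psi_x$ has order at most two.
\end{lem}
\begin{proof}
For a bounded measurable functional $\varphi$, we compute $\E[\varphi(\Xi-\lambda h)]$ first from \eqref{rankone} and then from the Cameron--Martin formula:
\[
\E\big[\varphi(\Xi)e^{-\lambda N-\lambda^2/2}\big]=\int\varphi(x)D(x+\lambda h)\,e^{-\lambda\int h'dx-\lambda^2\|h'\|^2/2}\,\gamma(dx).
\]
Hence, for almost every $x$ and all rational $\lambda$,
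\begin{equation}\label{cond}
\Psi_x(\lambda)=D(x)\,e^{\lambda\int h'dx}\,\E[e^{-\lambda N}\mid\Xi=x].
\end{equation}
For almost every $x$ we also have $\E[e^{N^2/4}\mid\Xi=x]<\infty$. Since $|e^{-\lambda N}|\le e^{|\lambda|^2+N^2/4}$ for complex $\lambda$, the right side of \eqref{cond} is then a member of $\cL$ of order at most two. By continuity \eqref{cond} holds for all real $\lambda$. This defines $\cE$.

The set $\cE$ is dense among continuous paths starting at $x_0$, and $D$ is continuous. The first assertion follows by taking limits.
\end{proof}

The next lemma is the central step. It combines Hadamard's factorization, as used in the proof of Cram\'er's theorem \cite{LO}, with the rapid switching familiar from relaxation in the calculus of variations.

\begin{lem}\label{roots}
If $x,y\in\cE$ and $x(T)=y(T)$, then $\log\Psi_y-\log\Psi_x$ is a polynomial of degree at most two on $\R$.
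\end{lem}
\begin{proof}
Fix an integer $n\ge2$. Let $E_j$ be the set of $t\in[0,T]$ for which the fractional part of $jt$ is less than $1/n$. Choose a continuous $\chi_j:[0,T]\to[0,1]$ that equals $\mathbf 1_{E_j}$ outside a set of measure at most $1/j$.

The paths $y_j=(1-\chi_j)x+\chi_jy$ are continuous and uniformly bounded, and they have the same endpoints as $x$. For each real $\lambda$, as $j\to\infty$,
\[
\int_0^TV(y_j+\lambda h)dt\to\Big(1-\frac1n\Big)\int_0^TV(x+\lambda h)dt+\frac1n\int_0^TV(y+\lambda h)dt.
\]
Thus $\Psi_{y_j}\to\Phi_n:=\Psi_x^{1-1/n}\Psi_y^{1/n}$ on $\R$. By Lemma \ref{laplace}, $\Phi_n\in\cL$, so $\Phi_n$ is entire. The identity
\[
\Psi_y/\Psi_x=(\Phi_n/\Psi_x)^n
\]
extends from $\R$ to an identity between meromorphic functions on $\mathbb C$.

The order of any zero or pole of $\Psi_y/\Psi_x$ is therefore divisible by every $n$, so there are none. Hence $\Psi_x$ and $\Psi_y$ have the same zeros, with multiplicities. Both have order at most two, and Hadamard's theorem gives the conclusion.
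\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T3}]
Put $J(x)=\int_0^TV'''(x(t))h(t)^3dt$. Differentiating three times at $\lambda=0$ in Lemma \ref{roots}, we get $J(x)=J(y)$ whenever $x,y\in\cE$ and $x(T)=y(T)$.

For almost every terminal value, the Brownian bridge from $x_0$ to that value lies in $\cE$ a.s. Fix such a value. The bridge has full support and $J$ is continuous, so $J$ is constant on all continuous paths with these endpoints. By bounded convergence it is constant on step functions. Changing the value of a step function on $[t_1,t_2]$ from $u$ to $\bar u$ gives
\[
\big(V'''(u)-V'''(\bar u)\big)\int_{t_1}^{t_2}h(t)^3dt=0.
\]
The integral is not zero, so $V$ is a polynomial of degree at most three.

If $V$ were unbounded below, we would have $b'\le-1-b^2$ on a half-line. Then $(\arctan b)'\le-1$ there, which is impossible. So $V$ is constant or quadratic with positive leading coefficient. This is \eqref{benes}.
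\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T4}]
The process $Y$ is a Gaussian summand of $X$, so the diffusion is a Bene\v{s} diffusion. Its quadratic variation shows that its noise is $\sigma$, and we scale to $\sigma=1$.

Take $h\in C_c^\infty(0,T)$ with $\|h'+\theta h\|^2=\|h'\|^2+\theta^2\|h\|^2=1$, and put $N=\int_0^T(h'+\theta h)dW$. Then $\Cov(Y(t),N)=h(t)$, so \eqref{rankone} holds and Lemma \ref{laplace} applies to this $h$. By \eqref{benes} and \eqref{D}, $\log\Psi_x$ is a polynomial of degree at most two, in which $\lambda^2$ has the coefficient
\[
\tfrac12\big(1-\|h'\|^2-\omega^2\|h\|^2\big)=\tfrac12(\theta^2-\omega^2)\|h\|^2.
\]
Members of $\cL$ are log-convex, so $\omega\le\theta$.
\end{proof}

\subsection{Construction of the drift}\label{S36}
This part uses standard computations with Doob transforms and the Kalman--Bucy filter. Let $\Xi$ be a Bene\v{s} diffusion. The map $x\mapsto(x-x_*)/\sigma$ changes the drift in \eqref{sde} to $(z-\theta x_*)/\sigma$, so we may assume $\sigma=1$ and $x_*=0$. The positive function $g(x)=\exp(\int_0^xb(u)du+\omega x^2/2)$ solves
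\begin{equation}\label{ode}
g''-2\omega xg'=(c+\omega)g.
\end{equation}
We claim that $g(x)=\int e^{ux}\nu(du)$ for a positive measure $\nu$. There are three cases.
\begin{itemize}
\item If $c+\omega\le0$, then $g$ is a positive concave function of the variable $\int_0^xe^{\omega u^2}du$, which ranges over $\R$. Hence $g\equiv1$, $c+\omega=0$ and $\nu=\delta_0$.
\item If $\omega=0<c$, then $\nu=c_+\delta_{\sqrt c}+c_-\delta_{-\sqrt c}$ with $c_\pm\ge0$.
\item If $\omega>0$ and $\alpha:=(c+\omega)/2\omega>0$, integration by parts shows that the two functions $\int_0^\infty u^{\alpha-1}e^{\pm ux-u^2/4\omega}du$ solve \eqref{ode}. One tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$, and the other does the reverse. So $g$ is a combination of them with coefficients $c_\pm\ge0$, and
\[
\nu(du)=\big(c_+\mathbf 1_{\{u>0\}}+c_-\mathbf 1_{\{u<0\}}\big)|u|^{\alpha-1}e^{-u^2/4\omega}du.
\]
\end{itemize}

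\begin{prop}\label{explicit}
Let $\sigma=1$, $x_*=0$ and $a\equiv-\theta$ with $\theta\ge\omega$. Put $\phi(t)=\sinh(\omega t)/\omega$, or $\phi(t)=t$ if $\omega=0$. Let $\xi$ have law $e^{x_0u}\nu(du)/g(x_0)$, and let
\[
dU=-\omega U\,dt+\sqrt{\theta^2-\omega^2}\,d\widetilde W,\qquad U(0)\sim\mathcal N\big((\theta-\omega)x_0,\ \theta-\omega\big),
\]
where $\widetilde W$ is a Brownian motion and $\xi,U(0),\widetilde W,W$ are independent. Then the solution of \eqref{sde} with
\begin{equation}\label{zbenes}
z=U+\xi(\phi'+\theta\phi)
\end{equation}
has the law of $\Xi$.
\end{prop}
\begin{proof}
Let $Y_\omega$ be the diffusion with drift $-\omega x$ and unit noise, started at $x_0$. Applying \eqref{D} to $\Xi$ and to $Y_\omega$, we find that the density of $\Xi$ with respect to $Y_\omega$ is
\begin{equation}\label{doob}
e^{-(c+\omega)T/2}\,g(x(T))/g(x_0).
\end{equation}
This is a mixture of the weights $e^{ux(T)}$. Once normalized, such a weight shifts $Y_\omega(t)$ by $u\Cov(Y_\omega(t),Y_\omega(T))=ue^{-\omega T}\phi(t)$. The mixing law is
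\[
e^{-(c+\omega)T/2}\,\E[e^{uY_\omega(T)}]\,\nu(du)/g(x_0).
\]
In each of the three cases above, the substitution $u\mapsto ue^{-\omega T}$ turns it into the law of $\xi$. Hence $\Xi$ has the law of the independent sum $Y_\omega+\xi\phi$.

The second term of \eqref{zbenes} contributes $\xi\phi$ to the solution. It remains to show that the solution $X$ with drift $U$ has the law of $Y_\omega$. Observing $X$ is equivalent to observing $\int_0^tU\,ds+W(t)$. By the Kalman--Bucy theorem \cite[Chapter 10]{LS}, the conditional variance of $U(t)$ solves
\[
P'=-2\omega P+\theta^2-\omega^2-P^2,\qquad P(0)=\theta-\omega,
\]
so $P\equiv\theta-\omega$. The conditional mean $\widehat U$ and the innovation Brownian motion $B$ satisfy
\[
d\widehat U=-\omega\widehat U\,dt+P\,dB,\qquad dX=(-\theta X+\widehat U)dt+dB.
\]
It follows that $d(\widehat U-PX)=-\theta(\widehat U-PX)dt$, with initial value zero. Thus $\widehat U=PX$ and $dX=-\omega X\,dt+dB$.
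\end{proof}

This proves sufficiency in Theorem \ref{T4}. Since $Y$ is a Gaussian summand of $X$, it also proves sufficiency in Theorem \ref{T3}.

\section{Examples}\label{S4}
\subsection{A c\`adl\`ag process as drift}\label{S41}
\begin{prop}\label{cadlag}
Let $z$ have c\`adl\`ag paths on $[0,T]$ and let $X$ be Markov.
\begin{itemize}
\item[(a)] There is a deterministic countable set outside which $z$ a.s.\ has no jumps.
\item[(b)] If $z(s)$ is deterministic for some $s\in[0,T)$, then $z$ is deterministic on $[s,T)$.
\end{itemize}
\end{prop}
\begin{proof}
The paths are bounded, so Theorem \ref{T1} applies, and $\Q$ is equivalent to $\bP$.

(a) By Kolmogorov's inequality, a subsequence of the partial sums of $\sum_k\xi_k\mathbf 1_{\{t<t_k\}}$ converges a.s., locally uniformly on $(0,T]$. The limit is c\`adl\`ag and jumps only at the $t_k$. By \eqref{repr}, $m$ then has a c\`adl\`ag version on $(0,T)$, and with this version \eqref{repr} holds a.s.\ for all $t\in(0,T)$. So $z$ can jump only at $T$, at the $t_k$ and at the jumps of $m$.

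(b) Put $\zeta=e^Az$. For regular times $r,t$ with $s<r<t$, \eqref{incr} gives $|\E_\Q[e^{i\lambda\zeta(t)}]|\ge|\E_\Q[e^{i\lambda\zeta(r)}]|$. The right side tends to $1$ as $r\downarrow s$. Hence $\zeta(t)$ is constant, and right continuity extends this to all $t\in[s,T)$.
\end{proof}

The single shot, Poisson, compound Poisson, Brownian and Ornstein--Uhlenbeck drifts of \cite[Section 4]{ADKP} are c\`adl\`ag and start from a deterministic value. The same is true of the shot noise with exponential response. By (b), none of them gives a Markov solution, unless its parameters make it deterministic.

\subsection{A stochastically continuous process as drift}\label{S42}
In this case we can describe $z$ under the original measure. Up to one random variable, it must be Gaussian.

\begin{prop}
Let $z$ have paths a.s.\ in $L^2(0,T)$ and be continuous in probability on $(0,T)$. Then $X$ is Markov if and only if $z$ has the law of
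\begin{equation}\label{cont}
f+\xi\,(I-C)^{-1}e^{-A}+\sigma\Gamma.
\end{equation}
Here $f\in L^2(0,T)$ is deterministic, $\xi$ is an arbitrary real random variable, and $\Gamma$ is an independent centered Gaussian element of $L^2(0,T)$ with covariance $C(I-C)^{-1}$. The operator $C$ has norm less than one and kernel $e^{-A(s)-A(t)}v(\max\{s,t\})$, where $v$ is continuous, non-increasing and integrable on $(0,T]$, with $v(T)=0$.
\end{prop}
\begin{proof}
Let $X$ be Markov. If $t_k<T$, continuity in probability makes $\xi_k$ a limit in probability of constants, so $\xi_k=0$. Write $\xi$ for the jump at $T$. Under $\Q$ we have $z/\sigma=y+\eta$, where $y=e^{-A}(m+\xi)/\sigma$ and $\eta=e^{-A}G/\sigma$. The element $\eta$ is independent of $\xi$ and has law $\mathcal N(0,C)$, with $v=\sigma^{-2}\Var_\Q G$. The function $v$ is integrable because $\E_\Q\|z\|^2<\infty$.

To return to $\bP$, we condition on $\xi$ and weight by $e^{\|y+\eta\|^2/2}$. Diagonalizing the trace class operator $C$, we see that this weight is integrable exactly when $\|C\|<1$. In that case it turns the law of $y+\eta$ into
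\[
\mathcal N\big((I-C)^{-1}y,\ C(I-C)^{-1}\big).
\]
This is \eqref{cont}, with $f=(I-C)^{-1}(e^{-A}m)$.

Conversely, start from \eqref{cont} and reverse this computation conditionally on $\xi$. Under $\Q$ we obtain $e^Az=m+\xi+G$ with $G$ independent of $\xi$, so (ii) holds.
\end{proof}

For $v=0$ we get $z=f+\xi e^{-A}$, which is the classical family recalled in Section \ref{S1}.

\subsection{A sum of random signs as drift}\label{S43}
Let $a=0$, $\sigma=1$ and $0<t_1<\dots<t_n\le T$. Take $z(t)=\sum_k\eta_k\mathbf 1_{\{t<t_k\}}$, where $\eta$ takes every value in $\{-1,1\}^n$ with positive probability. Condition (ii) says that the $\eta_k$ are independent under $\Q$. Since $\|z\|^2=\sum_{j,k}\min\{t_j,t_k\}\eta_j\eta_k$, the solution is Markov exactly when
\[
\bP(\eta=s)\propto\exp\Big(\sum_{j<k}t_js_js_k+\sum_k\ell_ks_k\Big)
\]
for some real numbers $\ell_k$. Thus the signs must form a ferromagnetic Ising model with prescribed couplings. For $n\ge2$, signs that are independent under $\bP$ never give a Markov solution.

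\subsection{A self-similar process as drift}\label{S44}
Use the normal form and fix $0<\beta<1/2$. Let $O$ be a centered stationary Gaussian process on $\R$ with covariance $\frac{\beta(1-\beta)}{1-2\beta}e^{-(1/2-\beta)|r|}$, and put $z(t)=t^{-1/2}O(\log t)$. Then $\E\int_0^T|z|\,dt<\infty$. Integrating the covariance gives
\[
\Cov(X(s),X(t))=\frac{s^{1-\beta}t^\beta}{1-2\beta},\qquad s\le t.
\]
This is a function of $s$ times a function of $t$, so the Gaussian process $X$ is Markov. However, for independent copies the ergodic theorem gives
\[
\int_0^T(z-\bar z)^2dt=\int_{-\infty}^{\log T}(O-\bar O)^2dr=\infty\quad\text{a.s.}
\]
Hence no deterministic $f$ makes $z-f$ a.s.\ square integrable on the whole of $(0,T)$.

\section{A model of a neuron with random input}\label{S5}
In \cite[Section 5]{ADKP} the membrane potential of a neuron solves \eqref{sde} with $a\equiv-\theta$ and
\[
z(t)=\sum_{i=1}^M\beta_ie^{-\lambda(t-\mathcal T_i)}\mathbf 1_{\{t\ge\mathcal T_i\}},
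\]
where the $\mathcal T_i>0$ are the firing times of $M$ other neurons. Here $z(0)=0$. By Proposition \ref{cadlag}(b), no joint law of amplitudes and firing times makes the potential Markov, unless the input is deterministic on $[0,T)$.

One may allow firing before time zero, so that $z(0)$ is random. Proposition \ref{cadlag}(a) still excludes the Markov property, provided the firing times have no atoms and the input jumps in $(0,T)$ with positive probability.

Continuous inputs behave differently. With $\sigma=1$ and the input \eqref{zbenes}, the potential is a time-homogeneous diffusion. Let $\tau$ and $\tau_\omega$ be the first passage times of $X$ and $Y_\omega$ through a threshold $S>x_0$. Formula \eqref{doob} holds for every horizon up to $T$, so optional stopping gives
\[
\bP(\tau\in dt)=e^{-(c+\omega)t/2}\,\frac{g(S)}{g(x_0)}\,\bP(\tau_\omega\in dt),\qquad 0<t\le T.
\]
For these inputs the firing problem reduces to a Gauss--Markov one with no approximation error. The relevant Gauss--Markov process has damping $\omega$. When $\omega<\theta$ it lies outside the approximating class of \cite{ADKP}, in which the damping remains $\theta$.

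\section{Concluding remarks}\label{S6}
Theorems \ref{T1} and \ref{T2} characterize the independent drifts with integrable paths for which Equation \eqref{sde} has a Markov solution. Theorems \ref{T3} and \ref{T4} show that, among the diffusions \eqref{diff}, a Gaussian summand already forces the Bene\v{s} condition, and that a constant damping only limits the rate.

The absolute continuity of $Z$ was used in the first two theorems, both to identify the limiting weights and to split the Wiener integral at a regular time. We have not classified the time-inhomogeneous Markov processes $W+Z$ in which $Z$ is merely continuous. We also do not know whether a diffusion with additive noise that violates the Bene\v{s} condition can be a sum of two independent non-deterministic continuous processes. By Theorem \ref{T3}, neither of them could be Gaussian.

\end{document}
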